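\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Threshold Sampling of the Ornstein--Uhlenbeck Process through a Queue: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ornee and Sun determined how to sample a stable Ornstein--Uhlenbeck process when the samples pass through a first-come, first-served queue and the receiver extrapolates the last sample delivered. The service times are i.i.d., are independent of the signal, and have a finite positive mean. Among causal policies with regenerative inter-sampling times, with or without a sampling rate constraint, the time-average mean-squared error is minimized by sampling as soon as the server is idle and the error has reached an explicit threshold. We give a short, self-contained proof of this theorem under the same assumptions. A tangent-line inequality replaces the free boundary problem. A single lower bound, valid for every causal policy, replaces the reduction to non-queueing policies, the fractional program and the duality argument. The same bound shows that regeneration need not be assumed when the rate is unconstrained.
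\end{abstract}

\section{Introduction}

A remote monitor must estimate the present state of a system from old measurements. The age of information \cite{Kaul} records how old they are, but a sampler that sees the signal can also react to how far it has moved. Sun, Polyanskiy and Uysal \cite{SPU} found the best way to do so for a Wiener process and a channel with random delay. Ornee and Sun \cite{OS} did the same for the Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{sde}
dX_t=\theta(\mu-X_t)\,dt+\sigma\,dW_t,\qquad \theta>0,\ \sigma>0,
\end{equation}
where $W$ is a Wiener process.

Their optimal policy is simple, but the proof is long. It first excludes sampling while the server is busy. It then applies Dinkelbach's method and Lagrangian duality to obtain an optimal stopping problem for each sample. That problem is solved by a free boundary method, the solution is verified through excessive functions, and a geometric multiplier closes the duality gap.

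This paper proves the main theorem of \cite{OS}, in the model of that paper (Section~\ref{sec:model}), without these steps. The contributions are as follows.
\begin{itemize}
\item We solve the stopping problem by one tangent-line inequality (Lemma~\ref{lem:stop}). No smooth fit condition, excessivity check or hypergeometric function is needed.
\item We bound the error of every causal policy from below in terms of its sampling rate (Theorem~\ref{thm:lower}). The bound includes policies that let samples queue. This matters because the argument used in \cite{OS} to exclude such policies has a gap (Section~\ref{sec:disc}).
\item The optimal threshold policy meets the bound, so no duality theory is required. Regeneration is used only to translate the rate constraint, and it can be dropped in the unconstrained problem.
\end{itemize}
The tools are It\^o's formula, the strong Markov property, the strong law of large numbers and the elementary renewal theorem.

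\subsection{Related Work}

Sampling of Wiener and OU processes without delay was studied in \cite{Rabi}. The method of \cite{SPU,OS} for random delay was extended to unstable OU processes and to several sources in \cite{OS2,OS3}.

Two papers are closest to our argument. Guo and Kostina \cite[Appendix~H]{GK} gave an easier derivation of the optimal OU sampler for \emph{zero delay}, using Dynkin's formula and Jensen's inequality. Our tangent line is the linear form of their Jensen step. With delay, the error may already be beyond the threshold when the server becomes idle, and we handle this by moving the point of tangency. Chen \emph{et al.} \cite{Chen} observed that, for policies that do not queue, the objective reduces to the mean squared innovation per unit time. They arrived at the stopping problem of Lemma~\ref{lem:stop}, and they rely on \cite{OS} for the exclusion of queueing and for strong duality. Our identity \eqref{exact} is a fixed-time version of their reduction that allows queueing.

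Rewriting a stopping cost through a martingale and then optimizing pointwise is a classical device \cite{GP,BL,IP}. The function $R$ below is the function $R_1$ of \cite{OS}, and the identity \eqref{dynkin} is also used there. A filtration that reveals all service times at time zero appears in \cite{Fusion} as well.

\section{Model and Formulation}\label{sec:model}

\subsection{System Model}
The signal obeys \eqref{sde} with a constant initial value. Samples are taken at finite times $0=S_0\le S_1\le\cdots$ and are served in order by one server. The service times $Y_0,Y_1,\ldots$ are i.i.d.\ copies of a random variable $Y\ge0$ with $0<\E Y<\infty$, and they are independent of $W$. Sample $i$ enters service at time $B_i$ and is delivered at time $D_i$, where
\[
B_0=0,\qquad D_i=B_i+Y_i,\qquad B_{i+1}=\max\{S_{i+1},D_i\}.
\]
Deliveries are acknowledged instantly.

\subsection{Sampling Policies}
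Let $(\F^i_t)$ be the usual augmentation of the filtration $\sigma(W_s,\,s\le t;\ Y_0,\ldots,Y_{i-1})$. A policy $\pi=(S_1,S_2,\ldots)$ is \emph{causal} if each $S_i$ is a stopping time of $(\F^i_t)$.

The sampler of \cite{OS} observes the signal and the idle/busy state of the server. Until sample $i$ is taken, these observations are determined by the past of $W$ and by $Y_0,\ldots,Y_{i-1}$, so that sampler is causal in our sense. Our definition also reveals the service times of samples still in the system. The optimal policy will not use this extra information.

As in \cite{OS}, $\Pi$ is the set of causal policies whose inter-sampling times are \emph{regenerative}. This means that there are finite random indices $0\le k_1<k_2<\cdots$ for which the blocks $(S_{i+1}-S_i)_{k_j\le i<k_{j+1}}$, $j\ge1$, are i.i.d., with $\E[k_2-k_1]<\infty$, $\E S_{k_1}<\infty$ and $0<\E[S_{k_2}-S_{k_1}]<\infty$.

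\subsection{Estimator}
We use the estimator of \cite{OS}, which draws no inference from the absence of a delivery:
\begin{equation}\label{est}
\hat X_t=\mu+(X_{S_i}-\mu)e^{-\theta(t-S_i)},\qquad t\in[D_i,D_{i+1}).
\end{equation}
On $[0,D_0)$ we use the formula with $i=0$. Any other choice with finite expected total error on that interval gives the same time averages.

\subsection{Problem Formulation}
Let $\mse(\pi)=\limsup_{T\to\infty}T^{-1}\E\int_0^T(X_t-\hat X_t)^2dt$. Given $f_{\max}\in(0,\infty]$, the problem is
\begin{align}
\mse_{\rm opt}=\inf_{\pi\in\Pi}\ &\mse(\pi)\label{prob}\\
\text{s.t.}\ &\liminf_{n\to\infty}\frac1n\,\E\Big[\sum_{i=1}^n(S_{i+1}-S_i)\Big]\ge\frac1{f_{\max}}.\label{rate}
\end{align}

\section{Main Results}

\subsection{Sampling without Rate Constraint}
Put $\mse_\infty=\sigma^2/(2\theta)$ and $\mse_Y=\mse_\infty\E[1-e^{-2\theta Y}]$, and let
\[
G(x)=\frac{e^{x^2}}{x}\int_0^xe^{-t^2}dt=\int_0^1e^{x^2(1-u^2)}du .
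\]
The second expression shows that $G$ is even and continuous, and that it increases strictly from $1$ to $\infty$ on $[0,\infty)$. Throughout, $\beta$ ranges over $[\mse_Y,\mse_\infty)$. The \emph{threshold policy} $\pi_\beta$ is defined by
\begin{equation}\label{policy}
S_{i+1}=\inf\{t\ge D_i:|X_t-\hat X_t|\ge v(\beta)\},\qquad
v(\beta)=\frac{\sigma}{\sqrt\theta}\,G^{-1}\Big(\frac{\mse_\infty-\mse_Y}{\mse_\infty-\beta}\Big),
\end{equation}
where $\hat X_t$ is computed from sample $i$. Under $\pi_\beta$, define
\[
f_1(\beta)=\E\int_{D_i}^{D_{i+1}}(X_t-\hat X_t)^2dt,\qquad
f_2(\beta)=\E[D_{i+1}-D_i],\qquad
f(\beta)=f_1(\beta)-\beta f_2(\beta).
\]
We will see that these quantities are finite and do not depend on $i$.

\begin{theorem}[{\cite[Theorem 1]{OS}}]\label{thm:free}
The function $f$ has a unique root $\beta_0$. If $f_{\max}=\infty$, then $\pi_{\beta_0}$ solves \eqref{prob}, and $\mse_{\rm opt}=f_1(\beta_0)/f_2(\beta_0)=\beta_0$.
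\end{theorem}

\subsection{Sampling with Rate Constraint}

\begin{theorem}[{\cite[Theorem 2]{OS}}]\label{thm:main}
If $f_2(\beta_0)>1/f_{\max}$, let $\beta=\beta_0$. Otherwise the equation $f_2(\beta)=1/f_{\max}$ has a unique root; let $\beta$ be that root. Then $\pi_\beta$ solves \eqref{prob}--\eqref{rate}, and $\mse_{\rm opt}=f_1(\beta)/f_2(\beta)$.
\end{theorem}

\subsection{A Lower Bound for Every Causal Policy}
Both theorems follow from one inequality. Let
\[
N_T=\#\{i\ge0:B_i\le T\},\qquad \nu(\pi)=\limsup_{T\to\infty}\E N_T/T,
\]
so that $\nu(\pi)$ is the rate at which samples enter service.

\begin{theorem}\label{thm:lower}
For every causal policy $\pi$ and every $\beta$ with $f(\beta)\le0$,
\[
\mse(\pi)\ge\beta+f(\beta)\,\nu(\pi).
\]
In particular, $\mse(\pi)\ge\beta_0$ whether or not $\pi$ is regenerative.
\end{theorem}

\subsection{Discussion of the Results}\label{sec:disc}
Theorem~\ref{thm:lower} gives a family of lower bounds that are linear in the rate. Since $f_1/f_2=\beta+f/f_2$, the bound with parameter $\beta$ equals $f_1(\beta)/f_2(\beta)$ at rate $1/f_2(\beta)$, which is the rate of $\pi_\beta$. This is why the threshold policies are optimal.

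Queueing policies need some care. In \cite[Lemma 6]{OS} they are excluded by postponing each sample to the start of its service and applying the orthogonality principle on $[D_i,D_{i+1})$. However, $D_{i+1}$ depends on the signal, and the cross term need not vanish. For example, take $\mu=0$, $\theta=\sigma=1$, $Y\equiv1$ and $S_1=0$, so that $B_1=1$ and $D_1=2$. Put $\eta=X_1-e^{-1}X_0$ and $U_t=X_t-e^{1-t}X_1$. Let $S_2=2$ if $\eta U_2\ge0$, and $S_2=3$ otherwise. Up to a factor of $2$, the cross term is
\[
\E\int_2^{D_2}\eta e^{1-t}U_t\,dt=\E\Big[\eta U_2\int_2^{D_2}e^{3-2t}dt\Big].
\]
It is negative, because $\eta U_2$ is symmetric and its negative values receive the larger weight. Our proof does not use that lemma. It confirms the conclusion that nothing is lost by sampling only when the server is idle.

\section{Proof of the Main Results}

The proof has four parts: (i) an inequality for one stopping time, (ii) the evaluation of the threshold policies, (iii) the lower bound, and (iv) the choice of $\beta$.

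\subsection{Preliminaries}
Replace $X_t$ by $\sqrt\theta(X_{t/\theta}-\mu)/\sigma$. This multiplies times by $\theta$, rates by $1/\theta$, and squared errors and $\beta$ by $\theta/\sigma^2$. All statements are preserved, so we assume $\mu=0$ and $\theta=\sigma=1$.

Let $O$ solve $dO_t=-O_tdt+dW_t$ with $O_0=0$, and take $Y$ independent of $O$. Then $O_t$ is a centered Gaussian variable with variance $p(t)=(1-e^{-2t})/2$. The function $p$ is increasing and subadditive. Write
\begin{equation}\label{beta}
v=v(\beta),\qquad \kappa=1/G(v),\qquad q=\E e^{-2Y},\qquad\text{so that}\qquad 2\beta=1-q\kappa .
\end{equation}
The map $\beta\mapsto v$ is a continuous increasing bijection onto $[0,\infty)$.

Let $(\F_t)$ be the usual augmentation of $\sigma(W_s,\,s\le t;\ Y_0,Y_1,\ldots)$. Then $W$ is a Wiener process for $(\F_t)$. Put
\[
O^{(i)}_t=X_t-e^{-(t-S_i)}X_{S_i},\qquad t\ge S_i .
\]
The estimation error is $O^{(i)}_t$ on $[D_i,D_{i+1})$, and $O^{(0)}_t$ on $[0,D_0)$. Every causal policy has three properties.
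\begin{itemize}
\item[(a)] $S_i$ is a stopping time of $(\F_t)$. By induction, $B_i$ and $D_i$ are $\F_{S_i}$-measurable, so they are stopping times too. By the strong Markov property, given $\F_{S_i}$ the process $(O^{(i)}_{S_i+t})_{t\ge0}$ has the law of $O$.
\item[(b)] $Y_i$ is independent of $(X,S_0,\ldots,S_i,B_i)$.
\item[(c)] $N_T\le\bar N_T:=\#\{i\ge0:Y_0+\cdots+Y_{i-1}\le T\}$, and $\bar N_T$ is independent of $X$.
\end{itemize}
We use the renewal theorem in the following form \cite[Section 3.3]{Ross}. For i.i.d.\ nonnegative variables with mean $m\in(0,\infty)$, the number of partial sums in $[0,T]$ has finite expectation. Divided by $T$, this number and its expectation both tend to $1/m$, the former almost surely. In particular, $\nu(\pi)\le1/\E Y$.

\subsection{A Tangent-Line Inequality}
Define
\[
R(x)=\int_0^{x}2uG(u)\,du,\qquad g_v(x)=\int_{|x|}^\infty2u\,\big(1-\kappa G(u)\big)^+du .
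\]
The function $R$ is even and nonnegative. The function $g_v$ lies in $[0,v^2]$. It is nonincreasing in $|x|$, and it is continuous and nondecreasing in $v$.

\begin{lemma}\label{lem:stop}
Let $dV_t=-V_tdt+dW_t$, where $W$ is a Wiener process for a filtration $(\mathcal H_t)$ and $V_0=x$ is $\mathcal H_0$-measurable. Write $\E_0=\E[\,\cdot\mid\mathcal H_0]$. Every stopping time $\tau$ with $\E_0\tau<\infty$ satisfies
\begin{equation}\label{stop}
\E_0[V_\tau^2-\kappa\tau]\le x^2+g_v(x).
\end{equation}
Equality holds for $\tau_v=\inf\{t\ge0:|V_t|\ge v\}$, and $\E_0\tau_v=(R(v)-R(x))^+$.
\end{lemma}

\begin{proof}
Since $R'(y)=2e^{y^2}\int_0^ye^{-t^2}dt$, we have $\frac12R''(y)-yR'(y)=1$. Hence $R(V_t)-t$ is a local martingale. As $R\ge0$, localization and Fatou's lemma give $\E_0R(V_\tau)\le R(x)+\E_0\tau$.

Let $a=\max\{|x|,v\}$. Because $G$ is increasing on $[0,\infty)$, every real $y$ satisfies
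\[
R(y)-R(a)=\int_a^{|y|}2uG(u)\,du\ge G(a)(y^2-a^2).
\]
Taking $y=V_\tau$ gives
\[
\E_0V_\tau^2-a^2\le\frac{\E_0\tau-R(a)+R(x)}{G(a)}\le\kappa\big(\E_0\tau-R(a)+R(x)\big).
\]
The last step is an equality if $a=v$. If $a>v$, it holds because the numerator is then $\E_0\tau\ge0$. This proves \eqref{stop}, since $g_v(x)=a^2-x^2-\kappa(R(a)-R(x))$.

Up to time $\tau_v$ we have $|V_t|\le a$, so $\E_0[\tau_v\wedge t]=\E_0R(V_{\tau_v\wedge t})-R(x)\le R(a)-R(x)$. Thus $\tau_v$ is finite and $|V_{\tau_v}|=a$. Letting $t\to\infty$ gives $\E_0\tau_v=R(a)-R(x)$, and equality in \eqref{stop} follows.
\end{proof}

\subsection{Evaluation of the Threshold Policies}
Put
\begin{equation}\label{c}
c(v)=\E[O_Y^2+g_v(O_Y)]-\kappa\,\E Y .
\end{equation}

\begin{lemma}\label{lem:thr}
\begin{itemize}
\item[(i)] $f_2(\beta)=\E Y+\E(R(v)-R(O_Y))^+$ and $f(\beta)=-qc(v)/2$.
\item[(ii)] Under $\pi_\beta$ the inter-sampling times are i.i.d.\ with mean $f_2(\beta)$. Moreover, $\pi_\beta\in\Pi$ and $\mse(\pi_\beta)\le f_1(\beta)/f_2(\beta)$.
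\item[(iii)] $f$ is continuous and strictly decreasing, and it has a root. $f_2$ is continuous, strictly increasing and unbounded.
\end{itemize}
\end{lemma}
The proof is a direct computation from the equality case of Lemma~\ref{lem:stop}; see Appendix~\ref{app:thr}.

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a causal policy and a horizon $T$.

\emph{Step 1: The error saved by the deliveries.}
For $i\ge1$ let $\xi_i=O^{(i-1)}_{S_i}$, so that $O^{(i-1)}_t=e^{-(t-S_i)}\xi_i+O^{(i)}_t$ for $t\ge S_i$. By (a), every $\F_{S_i}$-measurable time $r\ge S_i$ satisfies
\begin{equation}\label{pyth}
\E\big[(O^{(i-1)}_r)^2-(O^{(i)}_r)^2\,\big|\,\F_{S_i}\big]=e^{-2(r-S_i)}\xi_i^2 .
\end{equation}
For fixed $t$, the squared error telescopes:
\[
(X_t-\hat X_t)^2=(O^{(0)}_t)^2-\sum_{i\ge1}\one{D_i\le t}\big[(O^{(i-1)}_t)^2-(O^{(i)}_t)^2\big].
\]
The absolute values of the summands add up to at most $4\bar N_t\sup_{s\le t}X_s^2$, which is integrable by (c). Since $\{D_i\le t\}\in\F_{S_i}$, we may apply \eqref{pyth} term by term:
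\begin{equation}\label{exact}
\E(X_t-\hat X_t)^2=p(t)-\E\sum_{i\ge1}\one{D_i\le t}\,e^{-2(t-S_i)}\xi_i^2 .
\end{equation}
Integrate over $[0,T]$, using $\int_0^T\one{D_i\le t}e^{-2t}dt\le\frac12\one{B_i\le T}e^{-2B_i}e^{-2Y_i}$. By (b), the factor $e^{-2Y_i}$ averages to $q$. Therefore
\begin{equation}\label{J}
\E\int_0^T(X_t-\hat X_t)^2dt\ge\frac T2-\frac14-\frac q2\,\Gamma_T,\qquad
\Gamma_T:=\E\sum_{i\ge1}\one{B_i\le T}\,e^{-2(B_i-S_i)}\xi_i^2 .
\end{equation}

\emph{Step 2: The saving per sample.}
Let $Z_i=(B_{i+1}\wedge T-D_i)^+$ be the idle time within $[0,T]$ that follows delivery $i$. Then $D_i+Z_i$ is a stopping time, and it equals $B_{i+1}$ when $B_{i+1}\le T$. Apply \eqref{pyth} to $\Gamma_T$ with $r=B_i$, and shift the index of the positive terms. Since $O^{(0)}_{B_0}=0$ and $B_i\le B_{i+1}$,
\begin{equation}\label{shift}
\Gamma_T\le\E\sum_{i\ge0}\one{B_i\le T}\big[(O^{(i)}_{D_i+Z_i})^2-(O^{(i)}_{B_i})^2\big].
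\end{equation}
The rearrangement is valid because, by (a), the subtracted terms have total expectation at most $\E N_T/2$.

Let $A_i=B_i-S_i$ be the queueing delay, and let $\phi(s)=\E g_v(O_s)$. The function $\phi$ is nonincreasing, because $|O_s|$ has the law of $\sqrt{p(s)}$ times a fixed variable and $g_v(x)$ is nonincreasing in $|x|$. Apply Lemma~\ref{lem:stop} to $V_t=O^{(i)}_{D_i+t}$ with $\mathcal H_t=\F_{D_i+t}$ and $\tau=Z_i$. Then condition on $\F_{S_i}$, using (a) and $D_i-S_i=A_i+Y_i$:
\begin{align*}
\E\big[(O^{(i)}_{D_i+Z_i})^2-(O^{(i)}_{B_i})^2-\kappa Z_i\,\big|\,\F_{S_i}\big]
&\le p(A_i+Y_i)+\phi(A_i+Y_i)-p(A_i)\\
&\le p(Y_i)+\phi(Y_i).
\end{align*}
The queueing delay has dropped out. By \eqref{c}, $\E[p(Y)+\phi(Y)]=c(v)+\kappa\E Y$. Hence \eqref{shift} and (b) give
\begin{equation}\label{gamma}
\Gamma_T\le\kappa\,\E\sum_{i\ge0}\one{B_i\le T}(Z_i+Y_i)+c(v)\,\E N_T .
\end{equation}

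\emph{Step 3: Adding up the time.}
Fix $K>0$. Idle periods and service periods are disjoint, so
\[
\sum_{i\ge0}\one{B_i\le T}(Z_i+Y_i\wedge K)\le T+K .
\]
With (b), this turns \eqref{gamma} into
\[
\Gamma_T\le\kappa(T+K)+\big(c(v)+\kappa\,\E(Y-K)^+\big)\E N_T .
\]
The hypothesis $f(\beta)\le0$ means that $c(v)\ge0$. Divide by $T$, let $T\to\infty$, and then let $K\to\infty$. We obtain $\limsup_T\Gamma_T/T\le\kappa+c(v)\nu(\pi)$. By \eqref{J}, \eqref{beta} and Lemma~\ref{lem:thr}(i),
\[
\mse(\pi)\ge\frac12-\frac q2\big(\kappa+c(v)\nu(\pi)\big)=\beta+f(\beta)\nu(\pi).
\]
This proves Theorem~\ref{thm:lower}.\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:free} and~\ref{thm:main}}
Regeneration is used only in the next lemma, which is proved in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
If $\pi\in\Pi$ satisfies \eqref{rate}, then $\nu(\pi)\le f_{\max}$.
\end{lemma}

By Lemma~\ref{lem:thr}(iii), $f$ has a unique root $\beta_0$. Let $\pi\in\Pi$ satisfy \eqref{rate}.

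\emph{Case 1: $f_2(\beta_0)>1/f_{\max}$.} This includes $f_{\max}=\infty$. With $\beta=\beta_0$, Theorem~\ref{thm:lower} gives $\mse(\pi)\ge\beta=f_1(\beta)/f_2(\beta)$.

\emph{Case 2: $f_2(\beta_0)\le1/f_{\max}$.} By Lemma~\ref{lem:thr}(iii), the equation $f_2(\beta)=1/f_{\max}$ has a unique root $\beta$. It satisfies $\beta\ge\beta_0$, so $f(\beta)\le0$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:rate} give
\[
\mse(\pi)\ge\beta+f(\beta)f_{\max}=\beta+f(\beta)/f_2(\beta)=f_1(\beta)/f_2(\beta).
\]

In both cases $f_2(\beta)\ge1/f_{\max}$. By Lemma~\ref{lem:thr}(ii), the policy $\pi_\beta$ is feasible and attains the lower bound.\hfill$\square$

\section{Conclusion}
The theorem of Ornee and Sun follows from two facts. The delivered innovations account exactly for the reduction in error, and a tangent line to $R$, viewed as a function of $x^2$, bounds how much innovation can be collected in a given time. The resulting bound holds for all causal policies, including those that let samples queue. As in \cite{OS}, the estimator is fixed by \eqref{est}; we have not treated the joint design of sampler and estimator.

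\appendices
\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

Let $Y'$ be a copy of $Y$ independent of $(O,Y)$, and let $\tau=\inf\{t\ge Y:|O_t|\ge v\}$. We treat $Y$ and $Y'$ as known at time zero. The equality case of Lemma~\ref{lem:stop}, applied from time $Y$, gives
\begin{equation}\label{tau}
\E\tau=\E Y+\E(R(v)-R(O_Y))^+<\infty,\qquad \E[O_\tau^2-\kappa\tau]=c(v).
\end{equation}
The policy $\pi_\beta$ is causal and has $B_i=S_i$. By the strong Markov property, the triple $(O^{(i)}_{S_i+\cdot},Y_i,Y_{i+1})$ has the law of $(O,Y,Y')$ and is independent of $S_0,\ldots,S_i$. Put $C_i=\int_{D_i}^{D_{i+1}}(X_t-\hat X_t)^2dt$. By induction all $S_i$ are finite, and
\begin{equation}\label{law}
(S_{i+1}-S_i,\ D_{i+1}-D_i,\ C_i)\overset{d}{=}\Big(\tau,\ \tau+Y'-Y,\ \int_Y^{\tau+Y'}O_t^2dt\Big),
\end{equation}
with the left side independent of $S_0,\ldots,S_i$.

\emph{Part (i).} By \eqref{law}, $f_2(\beta)=\E\tau$, which is the first formula. It\^o's formula gives $O_t^2-t+2\int_0^tO_s^2ds=2\int_0^tO_sdW_s$. Let $\rho$ be an integrable stopping time. Stopping at $\rho\wedge n$ and letting $n\to\infty$ shows that $2\E\int_0^\rho O_s^2ds\le\E\rho$. The stochastic integral stopped at $\rho$ is therefore bounded in $L^2$, and so
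\begin{equation}\label{dynkin}
2\,\E\int_0^\rho O_s^2ds=\E\rho-\E O_\rho^2 .
\end{equation}
Since $Y'$ is independent of $(O,\tau)$, we have $\E O_{\tau+Y'}^2=q\E O_\tau^2+\E O_Y^2$. Subtracting \eqref{dynkin} at $\rho=Y$ from \eqref{dynkin} at $\rho=\tau+Y'$ gives $2f_1(\beta)=\E\tau-q\E O_\tau^2$. By \eqref{beta} and \eqref{tau}, $2f(\beta)=-q\E[O_\tau^2-\kappa\tau]=-qc(v)$.

\emph{Part (ii).} By \eqref{law}, the inter-sampling times are i.i.d.\ with mean $f_2(\beta)\in(0,\infty)$, so $\pi_\beta\in\Pi$. The interval $[0,T]$ is covered by $[0,D_0)$ and the intervals $[D_i,D_{i+1})$ with $S_i\le T$. Since $C_i$ is independent of $S_i$,
\[
\E\int_0^T(X_t-\hat X_t)^2dt\le\tfrac12\E Y+f_1(\beta)\,\E N_T .
\]
The renewal theorem gives $\E N_T/T\to1/f_2(\beta)$, which proves the bound.

\emph{Part (iii).} By \eqref{c} and dominated convergence, $c$ is continuous. It is strictly increasing, because $g_v$ is nondecreasing in $v$ and $\kappa$ is strictly decreasing. We have $c(0)=\E[p(Y)-Y]<0$, and $c(v)\ge\E p(Y)-\kappa\E Y>0$ for large $v$. This proves the claims about $f$. The claims about $f_2$ follow from (i), since $R$ increases continuously and strictly to $\infty$ on $[0,\infty)$ and $\mathbb P(|O_Y|<r)>0$ for every $r>0$.\hfill$\square$

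\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Apply the strong law of large numbers to the blocks and use the monotonicity of $S_n$. This gives, almost surely,
\[
S_n/n\to\ell:=\E[S_{k_2}-S_{k_1}]/\E[k_2-k_1]\in(0,\infty).
\]
Since $k_{n+1}\ge n$, we have $S_n\le S_{k_1}+\sum_{j=1}^n(S_{k_{j+1}}-S_{k_j})$. Hence $S_n/n$ is uniformly integrable and $\E S_n/n\to\ell$. The constraint \eqref{rate} now gives $1/\ell\le f_{\max}$.

As $B_i\ge S_i$, we have $\limsup_TN_T/T\le1/\ell$ almost surely. Both $\bar N_T/T$ and its expectation tend to $1/\E Y$. Fatou's lemma applied to $(\bar N_T-N_T)/T\ge0$ therefore yields $\nu(\pi)\le1/\ell\le f_{\max}$.\hfill$\square$

\end{document}
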